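\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Euclidean Lattice Decoding for Memoryless Sources and Channels: Rate Versus Lattice Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study nested lattice codes decoded by Euclidean closest point search, with $d$ lattice dimensions per symbol. We show that as $d$ grows they achieve the Gelfand-Pinsker rates of arbitrary memoryless channels and, under an integrability condition on the distortion, the Wyner-Ziv rates of arbitrary memoryless sources. For fixed $d$ we consider channels without state or cost whose transition laws are at most $e^B$ times a fixed probability measure. We give a single-letter formula for the capacity of lattice decoding, optimized over all lattices, encoders and symbolwise receiver nonlinearities, to within $O(d\log[(B+2)(1+1/d)])$. For additive noise with tail index $\alpha\le2$ and a growing amplitude limit, the achievable fraction of capacity tends to exactly $\min(1,\alpha d/2)$.
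\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} lattice decoder maps a point of Euclidean space to the closest lattice point. This one operation suffices for the basic Gaussian problems. In \cite{Loeliger} it was shown to achieve $\frac12\log\mathrm{SNR}$ on the Gaussian channel, and in \cite{ErezZamir} it was shown to achieve capacity once the output is scaled. The Gaussian versions of the Gelfand-Pinsker problem \cite{GP} and the Wyner-Ziv problem \cite{Wyner} were treated in the same way in \cite{ZSE}.

In \cite{SP}, Sahebi and Pradhan showed that nested lattice codes remain optimal for general continuous sources and channels, and in \cite{Shirani} this approach was carried over to networks. These results replace closest point search with a joint typicality test. Similarly, the general quantization noise laws of \cite{Gariby} come from cells which are not Euclidean Voronoi cells. In \cite{ModLambda} a general channel is converted into a modulo-additive one, but information is lost in the conversion. In \cite{Lapidoth} it was shown that nearest neighbor decoding attains only the Gaussian rate on non-Gaussian additive noise. That converse concerns random Gaussian codebooks, and structured codes can do better under a mismatched metric \cite{Mismatch}. These works leave open what lattice decoding itself can achieve on a general channel.

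We address two questions: 1) Can Euclidean closest point search replace joint typicality in the theorems of \cite{SP}? 2) What rate can it achieve with a given number $d$ of lattice dimensions per channel use? The answer to the first is yes, if $d$ may be a large constant. The second is the main subject of the paper. Consider the Markov chain on the output alphabet which repeatedly draws an input from the posterior and sends it through the channel again. Let $I_k$ be the mutual information across $k$ steps. For channels without state or cost whose transition laws are at most $e^B$ times a fixed probability measure, we show that the capacity of lattice decoding is
\begin{align*}
C_d=\sup\ \min_{k\ge1}\Big\{I_k+\frac d2\log k\Big\}+O\big(d\log[(B+2)(1+1/d)]\big),
\end{align*}
where the supremum is over input distributions with time sharing. In our high-SNR examples $B$ has the order of the capacity, so the error is logarithmic in the capacity. The converse holds for every lattice, every encoder and every symbolwise nonlinearity at the receiver. For instance, with Cauchy noise and a large amplitude limit, the classical architecture ($d=1$) asymptotically achieves exactly half of the capacity, while $d=2$ achieves all of it.

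Several tools are borrowed. The first result represents symbols by vertices of a simplex, as in linear programming decoding \cite{Flanagan}. For binary codes this is the familiar link between Construction A and soft decoding \cite{CS}. The converse uses a covering radius bound from \cite{RSD,KL}, a Markov chain inequality from \cite{Ball}, and the device of conditioning on a random sample to remove dependence \cite{Montanari}. Bounding Hellinger distances by entropy increments is an idea from the theory of random walks \cite{BDKY}. Our random projection argument is modeled on projection theorems for fractal dimensions \cite{FH}.

Section \ref{sec:prelim} sets up the models and the notation. Sections \ref{sec:channel} and \ref{sec:source} answer the first question for channels and for sources. Section \ref{sec:fixed} proves the formula for $C_d$ and evaluates it, and Section \ref{sec:conclusion} concludes.

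\section{Preliminaries}\label{sec:prelim}
\subsubsection{Channel Model}
All alphabets are standard Borel spaces and all maps are measurable. A memoryless channel with state has a kernel $W_{Y|XS}$ and a cost $w(x,s)\ge0$. The states are i.i.d. with law $P_S$, and the encoder sees them non-causally. A channel without state or cost is just a kernel $W(\cdot|x)$, and its capacity is denoted by $C$.

\subsubsection{Source Model}
The pairs $(X_i,S_i)$ are i.i.d. with law $P_{XS}$. The encoder sees $X^n$, the decoder sees $S^n$, and the distortion measure is $\varrho(x,\hat x)\ge0$.

\subsubsection{Nested Lattices and Front Ends}
A nested pair consists of full rank lattices $\Lambda_c\subseteq\Lambda_f\subset\R^m$. A \emph{front end} is a map
\begin{align*}
t(y^n)=\sum_{i=1}^n v_i(y_i)
\end{align*}
where the $v_i$ are arbitrary maps into $\R^m$. This allows any nonlinearity on each symbol, followed by any linear filter and any shift. The front end is \emph{symbolwise} if $m=dn$ for an integer $d$ and $t(y^n)=(g_1(y_1),\ldots,g_n(y_n))$ with $g_i(y_i)\in\R^d$.

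\subsubsection{Achievability with Lattice Decoding}
A \emph{lattice-decoded code} assigns distinct cosets $\lambda_j+\Lambda_c\subseteq\Lambda_f$ to the messages $j=1,\ldots,M$. The encoder is arbitrary and may be randomized. The message $J$ is uniform, and it is decoded correctly if every point of $\Lambda_f$ closest to $t(Y^n)$ lies in $\lambda_J+\Lambda_c$. Neither the lattices nor the metric depend on the channel output.

For a channel without state or cost and a real $d>0$, let $C_d$ be the supremum of the rates $R$ for which there are such codes with $m\le dn$, $M\ge e^{nR}$ and error probability tending to zero. A shared random dither does not increase $C_d$, since its best value can be fixed. We may always assume $m=\lfloor dn\rfloor$, by appending orthogonal copies of $\Z$ to both lattices.

\begin{lemma}\label{lem:kronecker}
For an integer $d\ge1$, allowing only symbolwise front ends does not change $C_d$.
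\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}
Thus $C_1$ is the capacity of the classical receiver, which applies scalar maps to the $n$ outputs and then decodes a lattice in $\R^n$.

\subsubsection{Lattices from Linear Codes}
Let $p$ be a prime and let $(e_u)_{u\in\Z_p}$ be the standard basis of $\R^p$. The root lattice $\mathbb{A}=\{z\in\Z^p:\sum_uz_u=0\}$ spans a hyperplane, which we identify with $\R^{p-1}$. Let $\Pi$ be the orthogonal projection onto it. The homomorphism $\sigma(z)=\sum_u uz_u \bmod p$ sends $e_u-e_0$ to $u$, and we apply it blockwise on $\mathbb{A}^n$. For a matrix $\sH$ over $\Z_p$ with $n$ columns define
\begin{align*}
\Lambda(\sH)=\{z\in\mathbb{A}^n:\sH\sigma(z)=0\}\subset\R^{(p-1)n}.
\end{align*}

\begin{lemma}\label{lem:simplex}
Let $\ell_1,\ldots,\ell_n\in[-\frac15,\frac15]^p$ and $t_i=\Pi(\ell_i-e_0)$. For a nonempty $\mathcal{C}\subseteq\Z_p^n$, the points of $\sigma^{-1}(\mathcal{C})\subseteq\mathbb{A}^n$ closest to $(t_1,\ldots,t_n)$ are exactly the points $(e_{u_i}-e_0)_{i\le n}$ for which $u^n$ maximizes $\sum_i\ell_i(u_i)$ over $\mathcal{C}$.
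\end{lemma}
\begin{proof}
For $z\in\mathbb{A}$ put $z'=z+e_0$. Up to a term not depending on $z$, $|z-t_i|^2$ equals $|z'|^2-2\langle z',\ell_i\rangle$. If $z'=e_u$ this is $1-2\ell_i(u)\le\frac75$. Otherwise $\|z'\|_1\ge3$, because the entries of $z'$ are integers with sum one, and the expression is at least $\frac35\|z'\|_1\ge\frac95$. So any block of the second kind can be strictly improved without changing its image under $\sigma$.
\end{proof}

\subsubsection{The Resampling Chain}
Fix a channel $W$ without state and an input law $P$. Let $Y^{(0)},Y^{(1)},\ldots$ be the stationary Markov chain in which $Y^{(0)}$ has the output law, and $Y^{(k+1)}$ is the channel output for an input drawn from $P_{X|Y}(\cdot|Y^{(k)})$. Two consecutive states are distributed as two conditionally independent outputs for one input. Define
\begin{align*}
I_k(P)=I(Y^{(0)};Y^{(k)}),\qquad k\ge1.
\end{align*}
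This is nonincreasing in $k$ and at most $I(X;Y)$. The transition operator is a conditional expectation composed with its adjoint, so it is self-adjoint with spectrum in $[0,1]$. Since $1-x^k\le k(1-x)$ on this interval, every square integrable map $\xi$ into a Hilbert space satisfies (cf. \cite{Ball})
\begin{align}\label{eqn:markov}
\E\|\xi(Y^{(k)})-\xi(Y^{(0)})\|^2\le k\,\E\|\xi(Y^{(1)})-\xi(Y^{(0)})\|^2.
\end{align}

\subsubsection{Notation}
Logarithms are natural, and $c$ denotes absolute constants which may change between occurrences. The \emph{root density} of a probability measure is the square root of its density, viewed as an element of $L^2$. We use two standard facts. The divergence $D(P_1\|P_2)$ is at least the squared distance between the root densities. A ball of radius $r\sqrt m$ in $\R^m$ has volume at most $(2\pi er^2)^{m/2}$.

\section{Channel Coding}\label{sec:channel}
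We first obtain the Gelfand-Pinsker rate with one closest point search at each terminal.

\begin{theorem}\label{thm:channel}
Let $(S,U,X,Y)$ have law $P_SP_{UX|S}W_{Y|XS}$ with $I(U;S)<\infty$ and $\E w(X,S)\le\Gamma<\infty$. Let $0<R<I(U;Y)-I(U;S)$. Then there are a prime $p$ and lattice-decoded codes in dimension $(p-1)n$, with symbolwise front ends, such that:
\begin{enumerate}
\item The messages are all the cosets of $\Lambda_c$ in $\Lambda_f$, and for large $n$ there are at least $e^{nR}$ of them.
\item The encoder finds the point of the message coset closest to a symbolwise front end of $S^n$. It generates $X_i$ at random from $S_i$ and the $i$th block of this point.
\item The error probability tends to zero, and so does $\Pr\{\frac1n\sum_iw(X_i,S_i)>\Gamma+\epsilon\}$ for every $\epsilon>0$.
\end{enumerate}
If $U$ takes finitely many values, any prime at least as large as their number can be used.
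\end{theorem}

In particular, $C_d\to C$ as $d\to\infty$ for every channel without state or cost.

\subsection{Finite $U$ with Positive Conditional Probabilities}\label{sec:finite}
We state the random coding step in a form that also serves for source coding. Let $(E,U,Z,T)$ be random variables with $U\in\Z_p$, such that $P(u|e)\ge\eta$ and $P(u|z)\ge\eta$ everywhere for some $\eta>0$. The encoder will observe $E$ and the decoder will observe $Z$. For $\delta>0$ put
\begin{align*}
l_1=\Big\lfloor\frac{nH(U|E)-2n^{2/3}}{\log p}\Big\rfloor,\qquad l_2=\Big\lceil\frac{n(H(U|Z)+2\delta)}{\log p}\Big\rceil.
\end{align*}
Let $\sH_1$ and $\sH_2$ consist of the first $l_1$ and the first $l_2$ rows of a uniformly random matrix over $\Z_p$. Let $b\in\Z_p^{l_1}$ be uniform and let $E^n$ be i.i.d., all independently. Choose $U^n$ to maximize $P(u^n|E^n)=\prod_iP(u_i|E_i)$ subject to $\sH_1u^n=b$, and arbitrarily if there is no solution. Finally, generate $(Z^n,T^n)$ through the memoryless kernel $P_{ZT|EU}$.

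\begin{lemma}\label{lem:ensemble}
Let $f(E,U,Z,T)$ be nonnegative and integrable, and let $\epsilon>0$. With probability tending to one, the following hold: $\sH_1U^n=b$; the word $U^n$ is the unique maximizer of $P(u^n|Z^n)$ subject to $\sH_2u^n=\sH_2U^n$; and $\frac1n\sum_if(E_i,U_i,Z_i,T_i)\le\E f+\epsilon$.
\end{lemma}
The next three steps prove the lemma.

\subsubsection{Encoding Error}
Let $\mathcal{T}$ be the set of words with $|\log P(u^n|E^n)+nH(U|E)|\le n^{2/3}$. By Chebyshev's inequality, with probability tending to one $\mathcal{T}$ has mass at least $\frac12$ under $P(\cdot|E^n)$. In that case $|\mathcal{T}|\ge\frac12e^{nH(U|E)-n^{2/3}}$. The events $\{\sH_1u^n=b\}$ are pairwise independent with probability $p^{-l_1}$. So the probability that none of them occurs on $\mathcal{T}$ is at most $p^{l_1}/|\mathcal{T}|\le2e^{-n^{2/3}}$. Hence the event
\begin{align*}
\mathcal{G}=\{\sH_1U^n=b,\ P(U^n|E^n)\ge e^{-nH(U|E)-n^{2/3}}\}
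\end{align*}
has probability tending to one.

\subsubsection{Decoding Error}
Given $E^n$ and the matrices, the probability that $\mathcal{G}$ occurs with $U^n=u^n$ is at most
\begin{align*}
p^{-l_1}e^{nH(U|E)+n^{2/3}}P(u^n|E^n)\le p\,e^{3n^{2/3}}P(u^n|E^n).
\end{align*}
Let $P^*$ be the law under which the $(E_i,U_i,Z_i,T_i)$ are i.i.d. and independent of $\sH_2$. For every event $\mathcal{B}$ defined by these variables and $\sH_2$ we get
\begin{align}\label{eqn:domination}
\Pr(\mathcal{G}\cap\mathcal{B})\le p\,e^{3n^{2/3}}P^*(\mathcal{B}).
\end{align}
Under $P^*$, Hoeffding's inequality gives $P(U^n|Z^n)\ge e^{-n(H(U|Z)+\delta)}$ outside an event of exponentially small probability. At most $e^{n(H(U|Z)+\delta)}$ words are this likely. Each of them other than $U^n$ has the same syndrome as $U^n$ with probability $p^{-l_2}$. So a decoding error is exponentially unlikely under $P^*$, and by (\ref{eqn:domination}) its true probability tends to zero.

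\subsubsection{Cost}
For fixed $K$, Hoeffding's inequality and (\ref{eqn:domination}) show that the empirical mean of $\min(f,K)$ exceeds $\E f+\epsilon/2$ with vanishing probability. Since $P(u|e)\ge\eta$,
\begin{align*}
\E[(f-K)_+|E=e,U=u]\le\eta^{-1}\E[(f-K)_+|E=e].
\end{align*}
Therefore the empirical mean of $(f-K)_+$ has expectation at most $\eta^{-1}\E(f-K)_+$, however $U^n$ is chosen. Applying Markov's inequality and letting $K\to\infty$ proves Lemma \ref{lem:ensemble}.

\subsubsection{The Achievable Rate}
Suppose that in Theorem \ref{thm:channel} we have $U\in\Z_p$ and $P(u|s),P(u|y)\ge\eta$. Apply the lemma with $(E,Z,T)=(S,Y,X)$ and $f=w$. Then
\begin{align*}
\frac{l_1-l_2}{n}\log p\to I(U;Y)-I(U;S)-2\delta,
\end{align*}
which exceeds $R$ for small $\delta$. Write $b=(b_0,J)$ with $b_0\in\Z_p^{l_2}$, and regard $J$ as the message. Since $n-l_1\to\infty$, the matrix $\sH_1$ has full row rank with probability tending to one. We can thus fix a full rank $\sH_1$ and a vector $b_0$ for which the conclusions of the lemma still hold, with $\epsilon$ tending slowly to zero.

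Put $\Lambda_f=\Lambda(\sH_2)$ and $\Lambda_c=\Lambda(\sH_1)$, and pick $z_0\in\mathbb{A}^n$ with $\sH_2\sigma(z_0)=b_0$. The sets $\{z:\sH_1\sigma(z)=(b_0,j)\}-z_0$ are the cosets of $\Lambda_c$ in $\Lambda_f$. Let $\gamma=1/(5\log\frac1\eta)$. As front ends use the targets of Lemma \ref{lem:simplex}, shifted by $-z_0$, with
\begin{align*}
\ell_i(u)=\gamma\log P(u|S_i)\ \text{ at the encoder},\qquad \ell_i(u)=\gamma\log P(u|Y_i)\ \text{ at the decoder}.
\end{align*}
The two closest point searches then perform the two maximizations of Lemma \ref{lem:ensemble}. The encoder reads $U_i$ from the $i$th block and draws $X_i$ from $P_{X|US}$. This proves the theorem in this case.

\subsection{Arbitrary $U$}\label{sec:arbitrary}
The supremum of $I(\hat U;Y)$ over finite quantizations $\hat U$ of $U$ is $I(U;Y)$, and $I(\hat U;S)\le I(U;S)$. Choose $\hat U$ with $I(\hat U;Y)-I(\hat U;S)>R$ and label its values by distinct elements of $\Z_p$. Obtain $\tilde U$ by replacing $\hat U$, with probability $p\eta$, by an independent uniform element of $\Z_p$. The conditional probabilities of $\tilde U$ given $S$ or $Y$ are at least $\eta$. Entropy is uniformly continuous on a finite alphabet, so $I(\tilde U;Y)-I(\tilde U;S)>R$ for small $\eta$. The law of $(S,X,Y)$ has not changed, and $\tilde U-(X,S)-Y$ is a Markov chain. Section \ref{sec:finite} now applies to $\tilde U$, which proves Theorem \ref{thm:channel}.

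\section{Source Coding}\label{sec:source}
The same construction gives the Wyner-Ziv rate.

\begin{theorem}\label{thm:source}
Let $S-X-U$ be a Markov chain and let $\E\varrho(X,f(S,U))\le\Delta$. Assume that $\varrho(x,f(s,u))\le\bar\varrho(x,s)$ for all $x,s,u$, where $\E\bar\varrho(X,S)<\infty$. Let $R>I(X;U|S)$ and $\epsilon>0$. Then there are a prime $p$ and nested pairs in dimension $(p-1)n$, of index at most $e^{nR}$ for large $n$, for which the following scheme has average distortion at most $\Delta+\epsilon$ with probability tending to one.
\begin{enumerate}
\item The encoder finds the point of $\Lambda_f$ closest to a symbolwise front end of $X^n$, and sends its coset modulo $\Lambda_c$.
\item The decoder finds the point of that coset closest to a symbolwise front end of $S^n$. It generates $\hat X_i$ at random from $S_i$ and the $i$th block of this point.
\end{enumerate}
\end{theorem}

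The function $\bar\varrho$ exists if $\varrho$ is bounded. It also exists if $f$ takes finitely many values $\hat x$, each with $\E\varrho(X,\hat x)<\infty$. For squared error and a source of finite variance, and more generally under the regularity conditions of \cite{Wyner}, $f$ can be given this form with an arbitrarily small increase in distortion.

\begin{proof}
Form $\tilde U\in\Z_p$ from $U$ by quantizing and randomizing as in Section \ref{sec:arbitrary}. With a fine quantization and a small $\eta$, the quantity
\begin{align*}
I(X;U|\tilde U,S)=I(X;U|S)-I(X;\tilde U|S)
\end{align*}
is as small as we wish. Draw $U'$ from $P_{U|\tilde US}$, conditionally independently of $X$. The quantity above is the divergence between the laws of $(X,S,\tilde U,U)$ and $(X,S,\tilde U,U')$. By Pinsker's inequality these laws are close in total variation, and they have the same $(X,S)$ marginal. Since $\bar\varrho$ is integrable, we can ensure that $\hat X=f(S,U')$ satisfies $\E\varrho(X,\hat X)\le\Delta+\epsilon/2$.

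Apply Lemma \ref{lem:ensemble} to $(X,\tilde U,S,\hat X)$ and the function $\varrho(X,\hat X)$. The Markov chain $S-X-\tilde U$ ensures that the side information has the law used in the lemma. Now $l_2\ge l_1$ and
\begin{align*}
\frac{l_2-l_1}{n}\log p\to I(X;\tilde U|S)+2\delta<R
\end{align*}
for small $\delta$. Fix good matrices and a good $b$, and take $\Lambda_f=\Lambda(\sH_1)$ and $\Lambda_c=\Lambda(\sH_2)$. Pick $z_0$ with $\sH_1\sigma(z_0)=b$. Use the targets of Lemma \ref{lem:simplex}, shifted by $-z_0$, with $\ell_i(u)=\gamma\log P(u|X_i)$ at the encoder and $\ell_i(u)=\gamma\log P(u|S_i)$ at the decoder. With probability tending to one the decoder recovers the encoder's lattice point and the distortion bound holds.
\end{proof}

\section{Channel Coding with a Fixed Number of Dimensions}\label{sec:fixed}
In this section the channel has no state and no cost. An amplitude limit can be built into the input alphabet. We assume that for some probability measure $\mu$ and some $B<\infty$,
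\begin{align}\label{eqn:B}
W(\cdot|x)\le e^B\mu\qquad\text{for all }x.
\end{align}
Then $I(X;Y)\le B$ for every input. A discrete memoryless channel satisfies (\ref{eqn:B}) with $B=\log\min(|\mathcal{X}|,|\mathcal{Y}|)$. For a finite-valued time sharing variable $Q$ write $\bar I_k=\E\, I_k(P_{X|Q})$, and define
\begin{align*}
F_d=\sup_{P_{QX}}\ \min_{k\ge1}\Big\{\bar I_k+\frac d2\log k\Big\}.
\end{align*}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that for every channel satisfying (\ref{eqn:B}) and every $d>0$,
\begin{align*}
F_d-\tfrac32d\log N-12d\ \le\ C_d\ \le\ F_d+2d\log N+cd,
\end{align*}
where $N=\lceil(B+2)(1+1/d)\rceil$.
\end{theorem}

We will use $N\ge3$, $B+2\le N$ and $B+2\le dN$ without comment. Two lemmas are needed. The first compares information with Hellinger distance, in the manner of \cite{BM}.

\begin{lemma}\label{lem:hellinger}
Let $U-X-V$ be a Markov chain, and let $\varphi(x)$ be the root density of $P_{V|X=x}$ with respect to a common measure. Suppose there are probability measures $\mu_u$ such that $P_{V|X}\le e^\beta\mu_U$ almost surely. Then for every map $\chi$ into $L^2$ and every $N\ge1$,
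\begin{align*}
I(X;V|U)\le2(2+\beta+\log N)\,\E\|\varphi(X)-\chi(U)\|^2+\frac1N.
\end{align*}
\end{lemma}

The second lemma places every Voronoi cell inside an ellipsoid which contains few lattice points.

\begin{lemma}\label{lem:ellipsoid}
For every lattice $\Lambda\subset\R^m$ there is a norm $\|\cdot\|_\Lambda$, given by an inner product, with two properties. Every point $x$ of the closed Euclidean Voronoi cell has $\|x\|_\Lambda\le\sqrt m$. For $r\ge1$, every $\|\cdot\|_\Lambda$-ball of radius $r\sqrt m$ contains at most $(cr)^m$ points of $\Lambda$.
\end{lemma}
Both proofs are in the Appendix.

\subsection{Achievability}
We embed the output alphabet in a Hilbert space, with one component for each time scale of the resampling chain. We then project at random onto $\R^m$, where $m=\lfloor dn\rfloor$.

\subsubsection{The Embedding}
Fix an input law $P$, and let $(X,Y)$ be an input and its output. For each $j=1,\ldots,3N$ there is a $k$ with $1\le k<2^j$ and $I_k-I_{k+1}\le2B/2^j$. Obtain $V_j$ from $Y$ by $k$ steps of the chain. Let $\psi_j(y)$ and $\varphi_j(x)$ be the root densities in $L^2(\mu)$ of $V_j$ given $Y=y$ and given $X=x$.

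A second output for the input $X$ is $k+1$ steps away from $V_j$. Data processing therefore gives $I(X;V_j)\ge I_{k+1}\ge I_{2^j}$. Consequently
\begin{align*}
\E\|\psi_j(Y)-\varphi_j(X)\|^2\le I(Y;V_j|X)=I_k-I(X;V_j)\le2B/2^j.
\end{align*}
The direct sums $\Psi=\bigoplus_j2^{j/2}\psi_j$ and $\Phi=\bigoplus_j2^{j/2}\varphi_j$ thus satisfy
\begin{align}\label{eqn:energy}
\E\|\Psi(Y)-\Phi(X)\|^2\le6NB\le6dN^2.
\end{align}

Next define the bounded functions
\begin{align*}
\beta_j(x)=-\log\int e^{-4N\|\varphi_j(x)-\varphi_j(x')\|^2}P(dx').
\end{align*}
Given $X=x$, draw $U$ from the law proportional to $e^{-4N\|\varphi_j(x)-\varphi_j(u)\|^2}P(du)$. We have $P_{V_j|X}\le e^B\mu$ and $2(2+B+\log N)\le4N$. Lemma \ref{lem:hellinger} gives
\begin{align}
\E\beta_j(X)&=\E D(P_{U|X}\|P)+4N\,\E\|\varphi_j(X)-\varphi_j(U)\|^2\nonumber\\
&\ge I(X;U)+I(X;V_j|U)-1/N\ \ge\ I_{2^j}-d.\label{eqn:beta}
\end{align}

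Now fix $P_{QX}$ and let $F=\min_k\{\bar I_k+\frac d2\log k\}$, so that $F\le B$. Take sequences $q^n$ whose empirical laws tend to $P_Q$. In coordinate $i$ we use the input law $P_{X|Q=q_i}$ and the maps just built from it, and we suppress this dependence in the notation. A random codeword has independent coordinates with these laws.

Let $(f_l)$ be an orthonormal basis of $L^2(\mu)^{3N}$. Put $G_i\xi=\sum_l\langle\xi,f_l\rangle g_{il}$, where the $g_{il}$ are independent standard Gaussian vectors in $\R^m$. For each $\xi$ the series converges almost surely, and we set it to zero otherwise. Define
\begin{align*}
t(y^n)=\sum_iG_i\Psi(y_i),\qquad u(x^n)=\sum_iG_i\Phi(x_i).
\end{align*}

\subsubsection{Decoding Error}
Given a random codeword $X^n$ and its output $Y^n$, the vector $t(Y^n)-u(X^n)$ has i.i.d. centered Gaussian coordinates of variance $\sum_i\|\Psi(Y_i)-\Phi(X_i)\|^2$. By (\ref{eqn:energy}), this variance is at most $7mN^2$ with probability tending to one. With $\rho=3mN$ it follows that
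\begin{align}\label{eqn:noise}
\Pr\{|t(Y^n)-u(X^n)|\ge\rho\}\to0.
\end{align}

\subsubsection{Separation of Codewords}
Call $x^n$ typical if $\sum_i\beta_j(x_i)\ge n(\bar I_{2^j}-2d)$ for all $j$. By (\ref{eqn:beta}), a random codeword is typical with probability tending to one. Fix a typical $x^n$, let $\tilde X^n$ be a random codeword, and put $D_j=\sum_i\|\varphi_j(x_i)-\varphi_j(\tilde X_i)\|^2$. The Chernoff bound gives
\begin{align}\label{eqn:chernoff}
\Pr\{D_j\le m/N\}\le e^{4m-\sum_i\beta_j(x_i)}\le e^{-n(\bar I_{2^j}-6d)}.
\end{align}
Let $j^*$ be the largest $j$ with $D_j>m/N$, or zero if there is none. Given $\tilde X^n$, the vector $u(x^n)-u(\tilde X^n)$ has i.i.d. Gaussian coordinates of variance $\sum_j2^jD_j$. Multiplying its maximum density by the volume of a ball of radius $2\rho$ yields
\begin{align*}
\Pr\{|u(x^n)-u(\tilde X^n)|\le2\rho\mid\tilde X^n\}\le(100N^32^{-j^*})^{m/2}.
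\end{align*}
This bound is trivial when $j^*=0$. For $j<3N$, the event $j^*=j$ implies $D_{j+1}\le m/N$. For these $j$ we use (\ref{eqn:chernoff}) and $\bar I_{2^{j+1}}+\frac d2\log2^{j+1}\ge F$. For $j=3N$ we use $\frac d2\log2^{3N}\ge B\ge F$. Summing over $j$,
\begin{align}\label{eqn:collision}
\Pr\{|u(x^n)-u(\tilde X^n)|\le2\rho\}\le e^{-n(F-\frac32d\log N-9d)+O(1)},
\end{align}
where $O(1)$ is bounded in $n$.

\subsubsection{The Achievable Rate}
We may assume $F>\frac32d\log N+12d$. Draw $M_0=\lfloor e^{n(F-\frac32d\log N-10d)}\rfloor$ independent codewords. By (\ref{eqn:noise}), (\ref{eqn:collision}) and expurgation, we can fix the $G_i$ and at least $M_0/2$ codewords with two properties. Their images under $u$ are more than $2\rho$ apart, and (\ref{eqn:noise}) holds uniformly over them.

The Minkowski-Hlawka theorem \cite{CS} gives a lattice $\Lambda_f$ with packing radius $2\rho$ and packing density at least $2^{-m}$. The balls of radius $\rho$ around its points cover a fraction at least $4^{-m}$ of space. Averaging over shifts, we find a vector $\tau$ such that at least $4^{-m}M_0/2$ of the points $u(x^n)+\tau$ lie in these balls. No two of them lie in the same ball.

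Keep these codewords and use the front end $t+\tau$. When $|t(Y^n)-u(x^n)|<\rho$, the center of the ball belonging to $x^n$ is the unique closest lattice point. Let $\Lambda_c$ be an integer multiple of $\Lambda_f$ large enough that these centers lie in distinct cosets. Since $10+\log4<12$, the lower bound of Theorem \ref{thm:main} follows.

\subsection{Converse}
Consider lattice-decoded codes with $m=\lfloor dn\rfloor$, $M\ge e^{nR}$ and error probability $\delta_n\to0$. We will blur the front end with artificial noise. The blurring costs about $\frac m2\log k$ nats, and it leaves each symbol with about $I_k$ nats. The front end may wrap around the torus $\R^m/\Lambda_c$ in an arbitrary way, so we build part of the artificial noise from the channel noise itself.

Let $\|\cdot\|_\Lambda$ be the norm of Lemma \ref{lem:ellipsoid} for $\Lambda_f$. Correct decoding implies that $t(Y^n)$ is within $\sqrt m$ of $\lambda_J+\Lambda_c$ in this norm. Fix $k\ge1$ and put
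\begin{align*}
s=kN^2,\qquad n_1=\lceil n/N\rceil,\qquad n_2=\lceil n/N^2\rceil,\qquad K=\lceil e^BN\rceil.
\end{align*}
All $o(\cdot)$ terms refer to $n\to\infty$ with $k$, $B$ and $d$ fixed.

Let $Y'^n$ be a second output for $X^n$, conditionally independent of $Y^n$, and let $Z_i=(Y_i,Y_i')$. Renumber the coordinates, together with the maps $v_i$, by a uniformly random permutation $\pi$. The triples $(\pi(i),X_i,Z_i)$ are then exchangeable. Let $r$ be independent and uniform on $\{0,\ldots,n_1-1\}$, and set
\begin{align*}
Q=(\pi,r,Z^r),\qquad P^Q=P_{X_n|Q}.
\end{align*}
These objects do not depend on $k$. By (\ref{eqn:B}),
\begin{align}\label{eqn:Q}
I(J;Q)\le2(n_1-1)B\le2nd.
\end{align}

\subsubsection{The Artificial Noise}
Let $G$ be a standard Gaussian vector for the norm $\|\cdot\|_\Lambda$, and let $b_1,b_2,\ldots$ be fair bits, all independent of everything else. Define
\begin{align*}
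\Theta_l=\sqrt s\,G+\sum_{i\le l}b_i\big(v_i(Y_i)-v_i(Y_i')\big)\ \bmod\Lambda_c.
\end{align*}
The sum equals $t(\tilde Y^n)-t(Y'^n)$, where $\tilde Y_i=Y_i$ if $i\le l$ and $b_i=1$, and $\tilde Y_i=Y_i'$ otherwise. Both $\tilde Y^n$ and $Y'^n$ are distributed as channel outputs for $X^n$. Hence, with probability at least $1-2\delta_n$,
\begin{align}\label{eqn:short}
\min_{\lambda\in\Lambda_c}\Big\|\sum_{i\le l}b_i\big(v_i(Y_i)-v_i(Y_i')\big)-\lambda\Big\|_\Lambda\le2\sqrt m.
\end{align}
When (\ref{eqn:short}) holds, the law of $\Theta_l$ given $(b^l,\pi,Z^n)$ has divergence at most $2m/s$ from the law of $\Theta_0$. Conditioning on whether (\ref{eqn:short}) holds, we obtain
\begin{align*}
I(b^{n_1};\Theta_{n_1}|\pi,Z^n)\le\log2+2\delta_nn\log2+\frac{2m}s.
\end{align*}
By the chain rule, taken from the last bit to the first, the left side equals $\sum_{l<n_1}I(b_{l+1};\Theta_{l+1}|\pi,Z^n)$.

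For $i>r$, let $\psi_i(y)$ be the root density on the torus of $v_i(y)+\Theta_r$ given $Q$. When a fair bit selects one of two laws, the mutual information is their average divergence from the mixture. It is therefore at least a quarter of the squared distance between their root densities. By translation invariance, the term $l=r$ of the sum is at least $\frac14\E[\|\psi_{r+1}(Y_{r+1})-\psi_{r+1}(Y'_{r+1})\|^2\mid r]$. Exchangeability lets us replace the index $r+1$ by $n$. Averaging over $r$ gives
\begin{align}\label{eqn:stable}
\E\|\psi_n(Y_n)-\psi_n(Y_n')\|^2\le\frac{8m}{sn_1}+o(1)\le\frac{8d}{kN}+o(1).
\end{align}

\subsubsection{The Information in One Blurred Symbol}
For each $i>r$, form a list $\cL_i$ by placing $Y_i$ in a uniformly random position among $K-1$ independent samples from $\mu$. Let $\cL$ denote all the lists, and let $f_x=dW(\cdot|x)/d\mu$. Given $X_i=x$, the list has density $\frac1K\sum_lf_x(y_l)$ with respect to $\mu^K$. The second moment of this density is at most $1+e^B/K$. So the divergence from $\mu^K$ is at most $1/N$, and
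\begin{align}\label{eqn:L}
I(J;\cL|Q)\le nd.
\end{align}

Let $V_i=v_i(Y_i)+\Theta_r$. Given $Q$, the pair $(Y_n,Y_n')$ is one step of the resampling chain for $P^Q$. Obtain $U$ from $Y_n$ by $k$ fresh steps of that chain. By (\ref{eqn:markov}) and (\ref{eqn:stable}),
\begin{align*}
\E\|\psi_n(Y_n)-\psi_n(U)\|^2\le8d/N+o(1).
\end{align*}
The law of $V_n$ given $(Y_n,Q)$ is at most $K$ times the average of the corresponding laws over the entries of $\cL_n$. We can thus apply Lemma \ref{lem:hellinger}, conditionally on $Q$, to the chain $(U,\cL_n)-Y_n-V_n$ with $\beta=\log K$. Since $2+\log K+\log N\le3N$,
\begin{align}
I(Y_n;V_n|\cL_n,Q)&\le I(Y_n;U|\cL_n,Q)+I(Y_n;V_n|U,\cL_n,Q)\nonumber\\
&\le\E I_k(P^Q)+49d+o(1).\label{eqn:one}
\end{align}
For the first term we used that $U-Y_n-\cL_n$ is a Markov chain given $Q$.

\subsubsection{The Information in the Blurred Sum}
Split the indices $i>r$ into at most $N^2$ groups of size at most $n_2$. For each group $g$ let
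\begin{align*}
O_g=\sum_{i\in g}v_i(Y_i)+\Theta^{(g)}\ \bmod\Lambda_c,
\end{align*}
where $\Theta^{(g)}$ is a copy of $\Theta_r$ made with its own Gaussian vector and bits. Let $O$ denote all the $O_g$. Given $(Y^n,Q)$, the $O_g$ are independent of each other and of $(J,\cL)$, and the law of $O_g$ depends only on $(Y_g,Q)$. Therefore
\begin{align}
I(J;O|\cL,Q)&\le\sum_gI(Y_g;O_g|\cL_g,Q)\le\sum_g\sum_{i\in g}I(Y_i;Y_{g\setminus i},O_g|\cL_g,Q)\nonumber\\
&\stackrel{(a)}{\le}\sum_g\sum_{i\in g}\big[I(Y_i;Y_{g\setminus i}|Q)+I(Y_i;V_i|\cL_i,Q)\big].\label{eqn:groups}
\end{align}
To see $(a)$, first note that
\begin{align*}
I(Y_i;Y_{g\setminus i}|\cL_g,Q)\le I(Y_i,\cL_i;Y_{g\setminus i},\cL_{g\setminus i}|Q)=I(Y_i;Y_{g\setminus i}|Q).
\end{align*}
Once $Y_{g\setminus i}$ is known, $O_g$ is equivalent to a copy of $V_i$. This copy depends on the other conditioning variables only through $(Y_i,Q)$, so dropping $(Y_{g\setminus i},\cL_{g\setminus i})$ from the conditioning cannot decrease its information about $Y_i$.

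For a fixed value of $r$ and large $n$, exchangeability bounds $I(Y_i;Y_{g\setminus i}|\pi,Z^r)$ by $I(Y_n;Z_{r+1}^{r+n_2}|\pi,Z^r)$. By the chain rule, the sum of these bounds over $r<n_1$ is at most $n_2I(Y_n;Z^{n-1}|\pi)\le n_2B$. Their average is thus at most $d+o(1)$. Together with (\ref{eqn:one}), (\ref{eqn:groups}) and exchangeability, this gives
\begin{align}\label{eqn:O}
I(J;O|\cL,Q)\le n\big[\E I_k(P^Q)+50d+o(1)\big].
\end{align}

\subsubsection{The Rate Bound}
From $(Q,O)$ one can compute
\begin{align*}
\sum_{i\le r}v_i(Y_i)+\sum_gO_g=t(Y^n)+\sum_g\Theta^{(g)}\ \bmod\Lambda_c.
\end{align*}
With probability tending to one, decoding is correct, (\ref{eqn:short}) holds for every group, and the sum of the Gaussian terms has norm at most $2\sqrt{sN^2m}$. The point above is then within
\begin{align*}
(1+2N^2+2N^2\sqrt k)\sqrt m\le5N^2\sqrt{km}
\end{align*}
of $\lambda_J+\Lambda_c$. By Lemma \ref{lem:ellipsoid}, at most $(cN^2\sqrt k)^m$ cosets are this close. Fano's inequality for lists gives
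\begin{align*}
H(J|Q,O)\le m\log(cN^2\sqrt k)+\log2+o(1)\log M.
\end{align*}
Adding (\ref{eqn:Q}), (\ref{eqn:L}) and (\ref{eqn:O}), we arrive at
\begin{align*}
R\le\E I_k(P^Q)+\frac d2\log k+2d\log N+cd+o(1).
\end{align*}
The law of $P^Q$ is the same for every $k$. Only the finitely many $k\le e^{2B/d}$ matter in the minimum defining $F_d$, because the term $k=1$ is at most $B$. By Carath\'eodory's theorem, a finite-valued time sharing variable reproduces $\E I_k(P^Q)$ for all these $k$. Minimizing over $k$ and letting $n\to\infty$ completes the proof of Theorem \ref{thm:main}.

\subsection{Impulsive and Heavy-Tailed Noise}
\begin{corollary}\label{cor:doeblin}
Assume (\ref{eqn:B}), and suppose that $W(\cdot|x)\ge\theta\nu$ for all $x$, where $\theta>0$ and $\nu$ is a probability measure. Then
\begin{align*}
C_d\le\frac d2\log\frac1\theta+cd\log N.
\end{align*}
\end{corollary}
\begin{proof}
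For every input law, each step of the chain restarts from $\nu$ with probability $\theta$. Hence $I_{k+1}\le(1-\theta)I_k$. For $k=1+\lceil\theta^{-1}\log N\rceil$ this gives $I_k\le B/N\le d$. Now apply Theorem \ref{thm:main}.
\end{proof}

For example, take unit Gaussian noise and inputs in $[-A,A]$. With a fixed probability $\theta\in(0,1)$, replace the output by an independent uniform point of $[-A,A]$. Revealing the replacements to the receiver changes the mutual information by at most $\log2$, so $C=(1-\theta)\log A+O(1)$ as $A\to\infty$. We can take $B=\log A+O(1)$, so $C_d=O(\log\log A)$ for every fixed $d$. Thus no fixed number of dimensions per symbol achieves a fixed positive fraction of capacity on all channels. In particular, the dimension in Theorem \ref{thm:channel} must be allowed to depend on the channel.

\begin{corollary}\label{cor:tails}
Let $Y=X+Z$ with $|X|\le A$. Suppose the noise has a fixed density lying between two positive multiples of $(1+|z|)^{-1-\alpha}$, where $0<\alpha\le2$. Then for every $d>0$,
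\begin{align*}
\lim_{A\to\infty}\frac{C_d}{C}=\min\Big(1,\frac{\alpha d}2\Big).
\end{align*}
\end{corollary}
\begin{proof}
Here $O(1)$ means bounded in $A$. The supremum over $x$ of the output densities has integral $O(A)$, so we can take $B=\log A+O(1)$. A uniform input gives $h(Y)\ge\log2A$, and hence $C=\log A+O(1)$.

On $[-A,A]$, every output density is at least a constant times $A^{-1-\alpha}$. Corollary \ref{cor:doeblin}, with $\theta$ of order $A^{-\alpha}$, gives $C_d\le\frac{\alpha d}2\log A+O(\log\log A)$. Also $C_d\le C$.

For the lower bound use the uniform input and fix $0<\beta<\alpha$. By Schoenberg's theorem, $|y-y'|^\beta=\|\xi(y)-\xi(y')\|^2$ for some map $\xi$ into a Hilbert space. If $Z'$ is an independent copy of $Z$, then (\ref{eqn:markov}) gives
\begin{align*}
\E|Y^{(k)}-Y^{(0)}|^\beta\le k\,\E|Z-Z'|^\beta<\infty.
\end{align*}
The maximum entropy bound under a moment constraint now shows that, uniformly in $k$,
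\begin{align*}
I_k\ge h(Y^{(k)})-h(Y^{(k)}-Y^{(0)})\ge\log A-\frac1\beta\log k-O(1).
\end{align*}
Since also $I_k\ge0$, we get $F_d\ge\min(1,\beta d/2)\log A-O(1)$. Apply Theorem \ref{thm:main} and let $\beta\to\alpha$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With enough lattice dimensions per symbol, Euclidean closest point search can replace joint typicality in the Gelfand-Pinsker problem and, under an integrability condition, in the Wyner-Ziv problem. For channels without state or cost that satisfy (\ref{eqn:B}), the rate available with $d$ dimensions is determined up to a logarithmic term by the decay of information along the resampling chain. We have not determined $C_d$ exactly, and the corresponding formulas for fixed $d$ with state or side information remain open.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:kronecker}}
Take a code with $m=dn$. Choose an orthonormal basis of $\R^m$ in which no basis vector is orthogonal to a nonzero vector of the dual lattice of $\Lambda_c$. Almost every basis has this property. Let $a_i$ be the first basis vector of the $i$th block of $d$ vectors. By Kronecker's theorem, the line $\R a_i$ is dense in $\R^m/\Lambda_c$.

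For $\epsilon>0$, let $g_i(y)$ be the first rational number, in a fixed enumeration, such that $g_i(y)a_i$ is within $\epsilon/n$ of $v_i(y)$ modulo $\Lambda_c$. In the chosen basis the front end $\sum_ig_i(y_i)a_i$ is symbolwise. It is always within $\epsilon$ of $t(y^n)$ modulo $\Lambda_c$. The set of points decoded correctly for a given message is open and $\Lambda_c$-periodic. By Fatou's lemma, the upper limit of the new error probability as $\epsilon\to0$ is at most the old one.

\subsection{Proof of Lemma \ref{lem:hellinger}}
The function $a\mapsto a^2\log a^2-a^2+1$ and its derivative vanish at $a=1$, and its second derivative is $4+4\log a$. Taylor's theorem gives
\begin{align}\label{eqn:taylor}
x\log x-x+1\le(2+(\log x)_+)(\sqrt x-1)^2,\qquad x\ge0.
\end{align}
Condition on $U=u$ and fix $v$. Let $f\le e^\beta$ be the density of $P_{V|X}$ at $v$ with respect to $\mu_u$, viewed as a function of $X$. Put $\bar f=\E f$ and
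\begin{align*}
\Delta=\E\big(\sqrt f-\sqrt{\bar f}\big)^2=2\bar f-2\sqrt{\bar f}\,\E\sqrt f.
\end{align*}
Then $\Delta\le2\bar f$ and $\Delta\le2\operatorname{Var}\sqrt f$. By (\ref{eqn:taylor}),
\begin{align*}
\E f\log\frac f{\bar f}\le\Big(2+\beta+\log\frac2\Delta\Big)\Delta\le(2+\beta+\log N)\Delta+\frac1N,
\end{align*}
where the last step uses $\Delta\log\frac2{N\Delta}\le\frac2{eN}$. Integrate with respect to $\mu_u$. The left side becomes $I(X;V|U=u)$. If $X'$ is an independent copy of $X$ given $U=u$, then
\begin{align*}
\int2\operatorname{Var}\sqrt f\,d\mu_u=\E\|\varphi(X)-\varphi(X')\|^2\le2\,\E\|\varphi(X)-\chi(u)\|^2,
\end{align*}
because Hellinger distance does not depend on the dominating measure. Averaging over $u$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:ellipsoid}}
A lattice is \emph{stable} if its determinant is one and every nonzero sublattice, of any rank, has determinant at least one. We use two published results.
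\begin{enumerate}
\item Every lattice has a canonical filtration $\{0\}=\Lambda_0\subset\cdots\subset\Lambda_L=\Lambda$ by primitive sublattices \cite[Sec. 2]{RSD}. The projection of $\Lambda_l$ orthogonal to $\Lambda_{l-1}$ is $s_l$ times a stable lattice of some rank $m_l$, and $s_1<\cdots<s_L$.
\item There is an absolute constant $\kappa$ such that every stable lattice of rank $k$ has covering radius at most $\kappa\sqrt k$. In \cite[Sec. 6]{RSD} this is proved with $\kappa$ replaced by a constant times the largest isotropic constant of a symmetric convex body of dimension at most $k$. That quantity is bounded by the slicing theorem \cite{KL}.
\end{enumerate}

Let $\Pi_l$ be the orthogonal projection onto the span of $\Lambda_l$, and let $x$ be in the closed Voronoi cell of $\Lambda$. The origin is a closest point of $\Lambda_l$ to $\Pi_lx$. So $|\Pi_lx|$ is at most the covering radius of $\Lambda_l$. Rounding successively in the quotients of the filtration bounds this radius, and gives
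\begin{align}\label{eqn:flag}
|\Pi_lx|^2\le\kappa^2\sum_{j\le l}m_js_j^2.
\end{align}
For an integer $a$, let $l(a)$ be the number of indices $l$ with $s_l\le2^a$. Define
\begin{align*}
\|x\|_\Lambda^2=\frac3{4\kappa^2}\sum_{a\in\Z}4^{-a}|\Pi_{l(a)}x|^2=\frac3{4\kappa^2}\sum_l\omega_l|(\Pi_l-\Pi_{l-1})x|^2,
\end{align*}
where $\omega_l=\sum_{a:2^a\ge s_l}4^{-a}$ satisfies $\frac13\le\omega_ls_l^2\le\frac43$. For $x$ in the Voronoi cell, (\ref{eqn:flag}) yields
\begin{align*}
\|x\|_\Lambda^2\le\frac34\sum_jm_js_j^2\omega_j\le m.
\end{align*}
Measured in the new norm, the cell has volume
\begin{align*}
\prod_l\Big(\frac{3\omega_ls_l^2}{4\kappa^2}\Big)^{m_l/2}\ge(2\kappa)^{-m}.
\end{align*}
The cells of the lattice points in a ball of radius $r\sqrt m$ have disjoint interiors, and they lie in the concentric ball of radius $(r+1)\sqrt m$. Their number is therefore at most $(2\kappa\sqrt{2\pi e}\,(r+1))^m$, which proves the lemma.

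\end{document}
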